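# Generalized Gibbs Ensembles of the Integrable Classical Heisenberg Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lax operator of the integrable classical Heisenberg chain is not self-adjoint, and its eigenvalues spread over the complex plane. We compute the generalized free energy for every inverse temperature $\beta>-1$, every magnetic field, and every eigenvalue potential that is continuous on the Riemann sphere. It is read off from the solution of a Liouville equation in the upper half plane. We also obtain the density of states and a large deviation principle with an explicit entropy. The same results hold for the focusing Ablowitz–Ladik lattice with such potentials. For $SU(d)$ chains with uniform a priori measure and continuous potentials vanishing on the boundary of the half plane, the free energy is given by the Toda field equations.

## 1 Introduction

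The hydrodynamics of an integrable chain is built on its generalized Gibbs ensembles (GGE). Their Boltzmann weight is $\exp(-\sum_k V(w_k))$, where the $w_k$ are the eigenvalues of the Lax operator and $V$ encodes infinitely many chemical potentials. The first task is to find the free energy as a functional of $V$. Its derivative is the density of states (DOS), which is the field transported on the Euler scale.

For the Toda chain this was done by Spohn [1], who used the Dumitriu–Edelman matrix model to arrive at a mean-field log-gas on the line. The Euler–Lagrange equation of that gas is a classical thermodynamic Bethe ansatz (TBA). Large deviation principles followed [2, 3], as did a parallel theory for the defocusing Ablowitz–Ladik lattice [4–6]. For the Toda chain there is now also a hydrodynamic limit [7]. In all these cases the Lax matrix is symmetric or unitary, and an explicit change to spectral variables is available.

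The conclusions of [1] ask whether other chains with a Lax pair can be treated, and whether there is a common structure. Models of focusing type are the natural test, since their spectrum is two-dimensional. The basic example is the integrable Heisenberg chain of Ishimori and Faddeev–Takhtajan [8, 9], much studied for its anomalous spin transport [10]. TBA equations for classical magnets have been proposed through semiclassical limits of quantum Bethe strings [11, 12]. For the closely related focusing Ablowitz–Ladik lattice, the DOS has been sampled numerically [13]. To our knowledge, the generalized free energy has not been established for either model.

In this note we determine it for both, for potentials $V$ that are continuous on the Riemann sphere. For the spin chain at $\beta=0$ and zero field, the free energy is $-\log T(i)$, where
$$
\Delta\log T=-e^{-2V}T^{-2}\quad\text{in the upper half plane},\qquad T\sim e^{-V}\operatorname{Im}z\quad\text{at its boundary}.
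$$
This is the mean-field equation of a planar Coulomb gas, which takes the place of the log-gas on the line.

We do not use the joint law of the eigenvalues. Instead we attach to the chain a test spin with a variable complex rapidity $z$. The corresponding transfer operators commute, and two spins with nearly equal rapidities satisfy a fusion identity. It follows that the upper and lower growth rates of these operators are a sub- and a supersolution of the Liouville equation. The maximum principle forces them to agree.

The fusion identity is a classical counterpart of the $T$-system of quantum spin chains, whose formal continuum limit is known to be the Liouville or Toda field equation [14]. The commutativity reflects the refactorization behind Yang–Baxter maps [15]. Both properties are proved here directly.

## 2 Spin chain, conservation laws, and GGE

The spins $S_1,\dots,S_N$ are unit vectors in $\mathbb R^3$, with $S_{N+1}=S_1$, and $dS$ is the uniform probability measure on the sphere. The hamiltonian is
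$$
H=-\sum_{j=1}^N\log\tfrac12(1+S_j\cdot S_{j+1}).\tag{2.1}
$$
Let $\sigma=(\sigma^1,\sigma^2,\sigma^3)$ be the Pauli matrices. The dynamics preserves $\prod_j dS_j$, the total spin, and the polynomial [9]
$$
\tau_N(w)=\tfrac12\operatorname{tr}\big[(w+iS_1\cdot\sigma)\cdots(w+iS_N\cdot\sigma)\big].\tag{2.2}
$$
This polynomial is real and monic. Its zeros $w_1,\dots,w_N$ are the eigenvalues of the Lax problem, with the boundary condition that the normalized monodromy matrix has eigenvalues $\pm i$.

For $z=x+iy$ and $w$ in the upper half plane $\mathbb H$, set
$$
b_z(w)=\frac{w-z}{w-\bar z},\qquad G(z,w)=-\log|b_z(w)|,\qquad \zeta=b_i .
$$
The coordinate $\zeta$ identifies $\overline{\mathbb H}=\mathbb H\cup\mathbb R\cup\{\infty\}$ with the closed unit disc $\overline{\mathbb D}$. Smoothness and $L^p$ spaces refer to the disc, and $C_0$ denotes the continuous functions vanishing on its boundary. Laplacians and densities transform with the same Jacobian, so our equations can be read in either coordinate.

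Since the spectrum is symmetric under conjugation, we fold it onto $\overline{\mathbb H}$:
$$
\mu_N=\frac1N\sum_{k=1}^N\delta_{\operatorname{Re}w_k+i|\operatorname{Im}w_k|}.
$$
For $\beta>-1$, $h\in\mathbb R$, and $V\in C(\overline{\mathbb H})$, the GGE is the time-stationary measure
$$
Z_N^{-1}\exp\Big[-\beta H+h\sum_jS_j^3-N\mu_N(V)\Big]\prod_j dS_j .\tag{2.3}
$$
The condition $\beta>-1$ makes a single bond integrable. We will see that $Z_N$ is then finite for large $N$.

We first rewrite $Z_N$ in terms of a transfer operator. With $\Pi(S)=\frac12(1+S\cdot\sigma)$, a spin of rapidity $z\in\mathbb H$ has the Lax matrix
$$
B_z(S;w)=\frac{w-x+iyS\cdot\sigma}{w-\bar z}=\Pi(S)+b_z(w)\big(1-\Pi(S)\big).\tag{2.4}
$$
Its singular values are $1$ and $|b_z(w)|$. The physical spins have rapidity $i$, and we put $M_N=B_i(S_1)\cdots B_i(S_N)$. Then $\operatorname{tr}M_N$ is a polynomial in $\zeta$ with zeros $\zeta(w_k)$.

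Let $\mathcal D$ be the set of smooth $V$ with vanishing normal derivative. It is dense in $C(\overline{\mathbb H})$. For $V\in\mathcal D$ write $V=V_0+U$, with $V_0\in C_0$ and $U$ harmonic, and set $dq=-\pi^{-1}\Delta V\,d^2w$. This measure has total mass zero and a bounded density on $\mathbb D$. Green's formula gives, for $|\zeta_0|\le1$,
$$
\int\log|b_z|\,dq=-2V_0(z),\qquad \int\log|(\zeta-\zeta_0)(1-\bar\zeta_0\zeta)|\,dq=2U(i)-2V(\zeta_0).
$$
The zeros of $\operatorname{tr}M_N$ lie on the unit circle or come in mirror pairs. Hence
$$
e^{-N\mu_N(V)}=e^{-NU(i)}\exp\int\log|\operatorname{tr}M_N|\,dq.\tag{2.5}
$$

Write $|M|$ for the Hilbert–Schmidt norm and $\|M\|$ for the operator norm. From now on $M$ ranges over all finite products of matrices (2.4), with arbitrary rapidities, such that $M(i)\ne0$. The magnetization $\sum_j y_jS_j^3$ of such a product is the linear functional
$$
\mathsf m(M)=\lim_{w\to\infty}\frac w{2i}\operatorname{tr}[\sigma^3M(w)].
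$$
Define $\nu=q+2\beta\delta_i$ and
$$
\omega(M)=\exp\Big[h\,\mathsf m(M)+\int\log|M|\,d\nu\Big],\qquad \mathcal T_zF(M)=y\int dS\,F\big(B_z(S)M\big).\tag{2.6}
$$
For $z\ne i$, a scalar factor has the weight
$$
\omega(b_zM)=\kappa(z)\,\omega(M),\qquad \kappa=|\zeta|^{2\beta}e^{-2V_0}.\tag{2.7}
$$

**Proposition 2.1.** *For $V\in\mathcal D$,*
$$
\log Z_N=-NU(i)+\log\mathcal T_i^N\omega(1)+o(N).
$$

*Proof.* The bond kernel $K=(\frac12(1+S\cdot S'))^\beta$ is rotation invariant and lies in $L^p$ for some $p>1$. By Young's inequality on $SO(3)$, a sufficiently high iterate $K^{*(l+1)}$ is bounded. It is also bounded away from zero. The same argument with $p\beta$ in place of $\beta$ shows that the $L^p$ norm of $e^{-\beta H}$ is at most $C^N$ for large $N$.

Replace $|\operatorname{tr}M_N|$ by $|M_N|$ in (2.5). Both exponents are uniformly $O(N)$. By Lemma A.2 they differ by at most $\varepsilon N$, outside a set of superexponentially small uniform measure. By Hölder's inequality the replacement changes $\log Z_N$ by $o(N)$.

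Next delete the first $l$ spins from $M_N$ and from the magnetization. This changes the weight by a bounded factor, because each Lax matrix has singular values $1$ and $|\zeta|$. Integration over the deleted spins produces $K^{*(l+1)}(S_N,S_{l+1})$. The remaining bonds multiply to $|\Pi(S_{l+1})\cdots\Pi(S_N)|^{2\beta}$, which is the contribution of the atom of $\nu$. Thus the modified partition function is within constant factors of $e^{-NU(i)}\mathcal T_i^{N-l}\omega(1)$. The same deletion compares $\mathcal T_i^N\omega(1)$ with $\mathcal T_i^{N-l}\omega(1)$. ∎

## 3 Fusion of two spins, free energy

Let $T_h(z)=\sinh(hy)/h$, to be read as $y$ when $h=0$.

**Theorem 3.1.** *Let $\beta>-1$, $h\in\mathbb R$, and $V\in C(\overline{\mathbb H})$. There is a unique positive continuous function $T$ on $\mathbb H$ such that*
$$
\Delta\log T=-|\zeta|^{2\beta}e^{-2V}T^{-2},\qquad \lim_{|\zeta|\to1}e^{V}T/T_h=1,\tag{3.1}
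$$
*the equation holding in the sense of distributions. The generalized free energy is*
$$
-\lim_{N\to\infty}\frac1N\log Z_N=-\log T(i).\tag{3.2}
$$

Existence and uniqueness are proved in the Appendix, together with the bound
$$
\|\log T[V]-\log T[V']\|_\infty\le\|V-V'\|_\infty.\tag{3.3}
$$
Since $N^{-1}\log Z_N$ obeys the same bound, we may assume $V\in\mathcal D$. Moreover $T[V]=e^{-U}T[V_0]$. By Proposition 2.1, it remains to show that $\mathcal T_i^N\omega(1)$ grows at the rate $T[V_0](i)$. We need three lemmas.

**Lemma 3.2.** *The operators $\mathcal T_z$, $z\in\mathbb H$, commute.*

*Proof.* Take rapidities $z\pm\eta$, with $\eta=\eta_1+i\eta_2$. Put $y_{1,2}=y\pm\eta_2$ and $v_j=y_jS_j$. Write $v_1+v_2=re$ with $|e|=1$. Then
$$
v_1-v_2=\frac{4y\eta_2}r\,e+v_\perp,\qquad |v_\perp|^2=\frac{(4y^2-r^2)(r^2-4\eta_2^2)}{r^2},\qquad v_1\cdot v_2=\frac{r^2}2-y^2-\eta_2^2,
$$
with $v_\perp\perp e$.

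Multiply the two matrices (2.4). In the numerator, the vector part orthogonal to $e$ is $i(\eta_1v_\perp-\frac r2v_\perp\times e)\cdot\sigma$. It follows that $B_{z+\eta}(S_1)B_{z-\eta}(S_2)=gQ_\eta(r)g^*$, where $g\in SU(2)$ does not depend on $w$ and
$$
Q_\eta(r;w)=\frac{(w-x)^2+y^2-\eta_1^2+\eta_2^2-\frac{r^2}2+i\big(r(w-x)+\frac{4y\eta_1\eta_2}{r}\big)\sigma^3+iA\sigma^1}{(w-\bar z)^2-\bar\eta^2},\tag{3.4}
$$
$$
A=\frac1{2r}\big[(4y^2-r^2)(r^2-4\eta_2^2)(r^2+4\eta_1^2)\big]^{1/2}.
$$
Since $S_1\cdot S_2$ is uniform on $[-1,1]$, the law of $r$ is $r\,dr/(2y_1y_2)$ on $[2|\eta_2|,2y]$. By rotation invariance,
$$
\mathcal T_{z-\eta}\mathcal T_{z+\eta}F(M)=\frac12\int_{2|\eta_2|}^{2y}r\,dr\int_{SU(2)}dg\,F\big(gQ_\eta(r)g^*M\big).\tag{3.5}
$$
The right side is even in $\eta$. ∎

**Lemma 3.3.** *Let $\psi_z(M)=\mathcal T_z\omega(M)/\omega(M)$. Then $\log\psi_z(M)$ is bounded in $M$ for each $z$, and continuous in $z\in\mathbb H$ uniformly in $M$. As $|\zeta(z)|\to1$, $\psi_z/T_h(z)\to1$ uniformly in $M$.*

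*Proof.* Set $p=|\Pi(S)M(w)|^2/|M(w)|^2$ and $a_z^2=p+(1-p)|b_z(w)|^2$. Then
$$
\psi_z=y\int dS\,e^{hyS^3}\,a_z(S,i)^{2\beta}\exp\int\log a_z\,dq .
$$
We have
$$
|\log a_z|\le G(z,w),\qquad |\log a_z-\log a_{z'}|\le|G(z,w)-G(z',w)|.
$$
Since $q$ has a bounded density on the disc, these bounds give the boundary behavior. They also show that the $q$-integral is bounded and equicontinuous in $z$.

The factor $a_z(S,i)^{2\beta}$ lies between $1$ and $p^\beta$, and is equicontinuous in $z$ on $\{p\ge\varepsilon\}$. Finally, $2p(S,i)$ dominates a random variable that is uniform on $[0,1]$. Since $\beta>-1$, the set $\{p<\varepsilon\}$ gives a uniformly small contribution. ∎

**Lemma 3.4 (fusion).** *For $z\neq i$ there is a constant $C$ such that, for all small $t>0$ and uniformly in $M$,*
$$
\big|\big(\mathcal T_{z+t}\mathcal T_{z-t}+\mathcal T_{z+it}\mathcal T_{z-it}-2\mathcal T_z^2+t^2\kappa(z)\big)\omega\big|\le Ct^3\omega .\tag{3.6}
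$$

*Proof.* Let $Q$ be one of the matrices $Q_\eta(r)$ with $\eta\in\{0,t,it\}$. Set
$$
a_Q(g,w)=\frac{|Q(w)g^*M(w)|}{|M(w)|},\qquad X_Q(g)=h\,\mathsf m(gQg^*)+\int\log a_Q\,d\nu,\qquad \Phi(Q)=\int dg\,e^{X_Q}.
$$
For $F=\omega$, the inner integral of (3.5) is $\Phi(Q)\omega(M)$.

We first show that $\Phi$ is differentiable, uniformly in $M$. The matrix $Q(w)$ is a contraction with determinant $\mathsf b=b_{z+\eta}b_{z-\eta}$. Hence $|\mathsf b|\le a_Q\le1$, and $X_Q$ is uniformly bounded.

Let $\xi$ be a top right singular vector of $Q(w)$ and $\xi'$ a top left singular vector of $M(w)$. Then
$$
a_Q\ge2^{-1/2}\|Q(w)\|\,|\langle\xi,g^*\xi'\rangle|,\qquad \|Q(w)\|\ge|\mathsf b(w)|^{1/2}.
$$
The squared overlap is uniform on $[0,1]$. Since $q$ has a bounded density and $z\ne i$,
$$
\int dg\int a_Q^{-3/2}\,d|\nu|\le C\int|\mathsf b|^{-3/4}\,d|\nu|\le C'.\tag{3.7}
$$

For nonzero vectors $Y,Y'$ in a Hilbert space, put $\theta=|Y'-Y|/\min(|Y|,|Y'|)$. Then
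$$
\Big|\log\frac{|Y'|}{|Y|}\Big|\le\theta,\qquad \Big|\log\frac{|Y'|}{|Y|}-\frac{\operatorname{Re}\langle Y,Y'-Y\rangle}{|Y|^2}\Big|\le C\min(\theta,\theta^2)\le C\theta^{3/2}.
$$
Let $Q'$ be a second matrix of the same kind and $D=Q'-Q$. We use the norm $\|D\|_*=\sup_{w\in\mathbb H}|w+i|\,|D(w)|$, which also controls $\mathsf m$. By (3.7), $X_{Q'}-X_Q$ is $O(\|D\|_*)$ in $L^{3/2}(dg)$. It is real linear in $D$ up to an error $O(\|D\|_*^{3/2})$ in $L^1(dg)$. Since the exponents are bounded, we obtain
$$
\Phi(Q')=\Phi(Q)+\Phi'_Q(D)+O(\|D\|_*^{3/2}),\qquad|\Phi'_Q(D)|\le C\|D\|_*,\tag{3.8}
$$
with $\Phi'_Q$ real linear.

For $\eta\in\{0,t,it\}$, formula (3.4) depends on $\eta$ only through the real number $\eta^2\in\{0,t^2,-t^2\}$. The dependence is smooth, except in
$$
A=\tfrac12(4y^2-r^2)^{1/2}(r^2+4\eta^2)^{1/2}.
$$
Thus for $2t\le r\le 2y$,
$$
\|Q_t-Q_0\|_*+\|Q_{it}-Q_0\|_*\le Ct^2r^{-1},\qquad\|Q_t+Q_{it}-2Q_0\|_*\le Ct^4r^{-3}.\tag{3.9}
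$$
By (3.8),
$$
\int_{2t}^{2y}\big|\Phi(Q_t)+\Phi(Q_{it})-2\Phi(Q_0)\big|\,r\,dr\le C\int_{2t}^{2y}\big(t^4r^{-3}+t^3r^{-3/2}\big)\,r\,dr=O(t^3).
$$

For $r<2t$ the term with $\eta=it$ is absent from (3.5). In this range $Q_t(r)$ and $Q_0(r)$ are within $O(t)$ of $Q_0(0)=b_z$: two antiparallel spins fuse to a scalar. By (2.7) and (3.8), this range contributes
$$
\tfrac12\int_0^{2t}\big(-\kappa(z)+O(t)\big)\,r\,dr=-t^2\kappa(z)+O(t^3).\qquad∎
$$

*Proof of Theorem 3.1.* Let $\mathcal A$ be a nonzero polynomial in the $\mathcal T_z$ with positive coefficients. Its upper and lower growth rates are
$$
\overline R(\mathcal A)=\lim_N\Big(\sup_M\frac{\mathcal A^N\omega}{\omega}\Big)^{1/N},\qquad\underline R(\mathcal A)=\lim_N\Big(\inf_M\frac{\mathcal A^N\omega}\omega\Big)^{1/N}.
$$
The limits exist by sub- and supermultiplicativity. They lie in $(0,\infty)$ by Lemma 3.3.

Positivity and commutativity have two consequences.

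1. If $\mathcal A\omega\le\mathcal A'\omega$, then $\mathcal A^N\omega\le\mathcal A'^N\omega$ for every $N$. So both growth rates are monotone in this sense.
2. $\overline R$ is submultiplicative and subadditive, while $\underline R$ is supermultiplicative and superadditive. For sums, insert $\mathcal A^j\omega\le C_\varepsilon(\overline R(\mathcal A)+\varepsilon)^j\omega$, or the corresponding lower bound, into the binomial formula.

Write $\overline R(z)$ and $\underline R(z)$ for the rates of $\mathcal T_z$. By property 1 and Lemma 3.3, both are continuous on $\mathbb H$, including at $z=i$, and both are asymptotic to $T_h$ at the boundary. By Lemma 3.4, for $z\ne i$,
$$
2\overline R(z)^2\le\overline R(z+t)\overline R(z-t)+\overline R(z+it)\overline R(z-it)+t^2\kappa(z)+Ct^3.\tag{3.10}
$$
The reverse inequality holds for $\underline R$, with $-Ct^3$.

Let $T=T[V_0]$. By elliptic regularity it is smooth away from $i$. The function $v=\log(\overline R/T)$ belongs to $C_0$. Suppose it is positive somewhere. For small $\varepsilon>0$, the function $v+\varepsilon\log|\zeta|$ then has a positive maximum at some $z\ne i$, and $v(z)>0$.

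For a suitable constant $c$, the function $\tilde T=c|\zeta|^{-\varepsilon}T$ lies above $\overline R$ and touches it at $z$. Hence $\tilde T$ satisfies (3.10) at $z$. Dividing by $t^2$ and letting $t\to0$ gives
$$
0\le\tilde T^2\Delta\log\tilde T+\kappa=\kappa(z)\big(1-e^{2v(z)}\big)<0.
$$
This contradiction shows $\overline R\le T$. The same argument at a negative minimum of $\log(\underline R/T)-\varepsilon\log|\zeta|$ shows $\underline R\ge T$. Since $\underline R\le\overline R$, both equal $T$. Evaluation at $z=i$ proves (3.2). ∎

## 4 Density of states, large deviations

With $T$ as in Theorem 3.1, define the occupation function
$$
n=|\zeta|^{2\beta}e^{-2V}T^{-2}.\tag{4.1}
$$
By (3.1), $\log T$ is a planar Coulomb potential of $n$. So (4.1) has the form of the TBA equation (3.16) of [1].

Let $\gamma$ be the Dirichlet Green function determined by
$$
(-\Delta+2n)\gamma=2\pi\delta_i,\qquad0\le\gamma\le G(\cdot,i).
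$$
For a probability measure $\mu$ on $\overline{\mathbb H}$, set
$$
\gamma_\mu(z)=G(z,i)-\int_{\mathbb H}G(z,w)\,\mu(dw).\tag{4.2}
$$
An expression of this form describes the space available to a soliton in the theory of soliton gases [16].

**Theorem 4.1.** *Under the GGE (2.3), with $\beta>-1$, $h\in\mathbb R$ and $V\in C(\overline{\mathbb H})$, the following hold.*

*(i) $\mu_N$ converges weakly, in probability, to the measure with density*
$$
\rho^*=\pi^{-1}n\gamma .\tag{4.3}
$$
*This is the law of the position at which a planar Brownian motion, started at $i$ and killed at rate $n$, dies.*

*(ii) $\mu_N$ satisfies a large deviation principle with speed $N$. If $\mu=\rho\,d^2z$ and $\gamma_\mu\ge0$ almost everywhere, the rate is*
$$
I(\mu)=\frac12\int_{\mathbb H}\Big(\rho\log\frac{\pi\rho}{n\gamma_\mu}-\rho+\frac{n\gamma_\mu}\pi\Big)d^2z.\tag{4.4}
$$
*Otherwise $I(\mu)=\infty$.*

*Proof.* By Theorem 3.1, for $f\in C(\overline{\mathbb H})$,
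$$
\Lambda(f):=\lim_N\frac1N\log\big\langle e^{-N\mu_N(f)}\big\rangle=v_f(i),
$$
where $v_f=\log(T[V+f]/T[V])$ is the unique solution of
$$
\Delta v_f=n\big(1-e^{-2f-2v_f}\big),\qquad v_f+f\in C_0.\tag{4.5}
$$

*Differentiability.* Put $\phi_t=-v_{tf}/t$. By (3.3), $\|\phi_t\|_\infty\le\|f\|_\infty$. Therefore
$$
\tfrac12\Delta\phi_t=c_tn(\phi_t-f),
$$
with functions $c_t\to1$ uniformly as $t\to0$.

Let $W_s$ be Brownian motion started at $i$, with imaginary part $Y_s$. The integral $\int ds/Y_s^2$ diverges at the exit time from $\mathbb H$, since otherwise $\log Y_s$ would have a finite limit by Itô's formula. We have $n\ge cy^{-2}$ for $y<\frac12$, so the motion killed at rate $c_tn$ dies before it exits. Also $n\in L^p_{\rm loc}$ for some $p>1$. The Feynman–Kac formula now identifies $\phi_t(i)$ with the mean of $f$ at the killing position.

By dominated convergence, $\phi_t(i)\to\int f\rho^*d^2z$. The exponential Chebyshev inequality gives (i). Since $V$ was arbitrary, $\Lambda$ is finite and Gateaux differentiable everywhere. The space of probability measures on $\overline{\mathbb H}$ is compact. By [17, Corollary 4.6.14], these properties imply the large deviation principle with rate
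$$
I(\mu)=\sup_f\{-\mu(f)-\Lambda(f)\}.
$$

*A dense family of explicit solutions.* Let $\varphi\in C_c(\mathbb H)$, and let $U\in C(\overline{\mathbb H})$ be harmonic. Define
$$
v=U+\frac1{2\pi}\int G(\cdot,w)\,n(e^\varphi-1)\,d^2w,\qquad f=-\tfrac12\varphi-v.\tag{4.6}
$$
Then $v$ solves (4.5), so $v=v_f$. Fubini's theorem gives
$$
-\mu(f)-\Lambda(f)=\mu(U)-U(i)+\frac12\Big[\mu(\varphi)-\frac1\pi\int(e^\varphi-1)\,n\gamma_\mu\,d^2z\Big].\tag{4.7}
$$

The functions $f$ in (4.6) are dense. Indeed, let $f_1$ be smooth and let $\chi\in C_c(\mathbb H)$ with $0\le\chi\le1$. By Lemma A.1, solve
$$
\Delta g=\Delta f_1+\chi n(1-e^{-2g}).
$$
Then $v=g-f_1$ and $e^\varphi=1-\chi+\chi e^{-2g}$ are of the form (4.6). The difference $f-f_1=-\frac12\varphi-g$ vanishes where $\chi=1$ and is bounded by $|g|$ elsewhere. Lemma A.1 bounds $|g|$ by a function in $C_0$ that does not depend on $\chi$. So $f\to f_1$ uniformly as $\{\chi=1\}$ exhausts $\mathbb H$. Hence $I(\mu)$ is the supremum of (4.7) over $U$ and $\varphi$.

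*The supremum.* If $\gamma_\mu<0$ on a set of positive area, choose $0\le\chi\in C_c(\mathbb H)$ with $\int\chi n\gamma_\mu<0$. Taking $e^\varphi=1+t\chi$ and $t\to\infty$ gives $I(\mu)=\infty$.

Assume now $\gamma_\mu\ge0$ almost everywhere. By the variational formula for relative entropy, the supremum over $\varphi$ is (4.4) if $\mu|_{\mathbb H}$ has a density $\rho$, and is infinite otherwise.

Suppose $\mu$ gives mass $\varepsilon>0$ to the boundary. The identity
$$
\int G(x+iy,w)\,dx=2\pi\min(y,\operatorname{Im}w)
$$
yields $\int\gamma_\mu(x+iy)\,dx\ge2\pi\varepsilon y$ for $y<1$. Thus $\int n\gamma_\mu=\infty$, and the entropy is infinite.

Finally, suppose $\mu(\mathbb H)=1$. We show that $\mu(U)=U(i)$. For $U$ strictly positive on $\overline{\mathbb H}$, the function $\min(U,tG(\cdot,i))$ is the Green potential of a positive measure supported away from $i$. There $\gamma_\mu$ is subharmonic, hence nonnegative everywhere. Integrating $\gamma_\mu$ against this measure and letting $t\to\infty$ gives $\mu(U)\le U(i)$. Applying this to $C\pm U$, with $C$ large, gives equality for every $U$. ∎

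Equations (3.2), (4.3) and (4.4) are the **main result** of this note.

## 5 Thermal equilibrium, focusing Ablowitz–Ladik lattice

Let $V=0$ and $h=0$. Set $P=1+\beta$ and $\zeta=e^{-\ell+i\vartheta}$. Direct differentiation shows that
$$
T=y\,\frac{1-|\zeta|^{2P}}{P(1-|\zeta|^2)},\qquad n\,d^2z=\frac{P^2\,d\ell\,d\vartheta}{\sinh^2P\ell},\qquad\gamma=\ell\coth P\ell-\frac1P .
$$
In particular $T(i)=1/(1+\beta)$, as required by the bond integral. The thermal DOS is
$$
\rho^*d^2z=\frac P\pi\,\frac{P\ell\coth P\ell-1}{\sinh^2P\ell}\,d\ell\,d\vartheta .\tag{5.1}
$$
The same profile was found for the Zakharov–Shabat operator with white noise potential [18].

There is a second check at $\beta=1$, $h>0$, $V=0$. If $a>0$ solves $a^2+2a/h=1$, the solution of (3.1) is
$$
T=\frac{|z+ia|^2e^{hy}-|z-ia|^2e^{-hy}}{2h|z+i|^2}.
$$
With $m_k=\frac12\int_{-1}^1s^ke^{hs}ds$, this gives $T(i)=\frac12(m_0+am_1)$. That number is the top eigenvalue of the matrix $\frac12(m_{j+k})_{j,k=0,1}$, to which the ordinary transfer kernel reduces in this case.

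We turn to the focusing Ablowitz–Ladik lattice,
$$
i\dot\alpha_j=(1+|\alpha_j|^2)(\alpha_{j+1}+\alpha_{j-1}),\qquad\alpha_j\in\mathbb C,
$$
with even period $N$. Its monodromy matrix is
$$
\mathcal M_N=R(\alpha_1)D\cdots R(\alpha_N)D,\qquad R(\alpha)=\frac1{\sqrt{1+|\alpha|^2}}\begin{pmatrix}1&\alpha\\-\bar\alpha&1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&\zeta\end{pmatrix}.
$$
The periodic eigenvalues are the $N$ zeros of $\operatorname{tr}\mathcal M_N-2\zeta^{N/2}$. They are symmetric under $\zeta\mapsto1/\bar\zeta$. Let $\mu_N$ be their empirical measure, folded onto $\overline{\mathbb D}$. The GGE is
$$
(Z_N^{\rm AL})^{-1}e^{-N\mu_N(V)}\prod_j\frac P\pi(1+|\alpha_j|^2)^{-1-P}d^2\alpha_j .
$$

**Theorem 5.1.** *Let $P>0$ and $V\in C(\overline{\mathbb D})$. Let $T$ solve (3.1) with $\beta=P-1$ and $h=0$. Then $N^{-1}\log Z_N^{\rm AL}\to\log(PT(i))$, and the conclusions of Theorem 4.1 hold. For $V=0$ the DOS is (5.1).*

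*Proof.* Let $V\in\mathcal D$. Identity (2.5) uses only the symmetry of the zeros, so it holds for the present polynomial. By Lemma A.2 we may replace the modulus of that polynomial by $|\mathcal M_N|$.

We now use the gauge equivalence of [8]. Put $g_j=R(\alpha_1)\cdots R(\alpha_j)$, and define $S_j$ by $B_i(S_j)=g_jDg_j^*$. Then $\mathcal M_N=M_Ng_N$, so $|\mathcal M_N|=|M_N|$.

Given the past, $\alpha_{j+1}$ is a stereographic coordinate for $S_{j+1}$, and
$$
\tfrac12(1+S_j\cdot S_{j+1})=(1+|\alpha_{j+1}|^2)^{-1}.
$$
Under the product measure the spins therefore form a Markov chain with kernel $P(\frac12(1+S\cdot S'))^{P-1}dS'$. By rotation invariance,
$$
\mathbb E\exp\int\log|\mathcal M_N|\,dq=P^{N-1}\mathcal T_i^N\omega(1).
$$
Section 3 gives the free energy, and (3.3) extends it to continuous $V$. The proof of Theorem 4.1 used only the free energy. ∎

## 6 Magnets of higher rank

Let $\Pi_1,\dots,\Pi_N$ be independent, uniformly distributed orthogonal projections of rank $k_0$ in $\mathbb C^d$, with $0<k_0<d$. Define $B_z(\Pi)$ by the last expression in (2.4), and put $M_N=B_i(\Pi_1)\cdots B_i(\Pi_N)$. The spectral invariants of the $SU(d)$ magnet are the $d-1$ polynomials
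$$
p_j(\zeta)=\zeta^{-N(j-k_0)_+}\operatorname{tr}\wedge^jM_N,\qquad j=1,\dots,d-1 .
$$
Each has its own potential, and the TBA becomes nested.

**Theorem 6.1.** *For $V_1,\dots,V_{d-1}\in C_0$, the Toda field equations*
$$
y^2\Delta u_k=k(d-k)\big(1-e^{u_{k+1}+u_{k-1}-2u_k-V_k}\big),\qquad 0<k<d,\qquad u_0=u_d=0,\tag{6.1}
$$
*have a unique solution with all $u_k\in C_0$. Counting zeros with multiplicity,*
$$
\lim_{N\to\infty}\frac1N\log\mathbb E\exp\Big[-\sum_{j=1}^{d-1}\ \sum_{\zeta\in\mathbb D:\,p_j(\zeta)=0}V_j(\zeta)\Big]=u_{k_0}(i).
$$

*Proof.* Existence, uniqueness, and Lipschitz dependence on the potentials are shown in the Appendix. Since $\deg p_j\le dN$, we may assume $V_j\in C_c^\infty$. Set $dq_j=-(2\pi)^{-1}\Delta V_j\,d^2w$ and
$$
\omega(M)=\exp\sum_j\int\log|\wedge^jM|\,dq_j,
$$
$$
\mathcal T_{k,z}F(M)=y^{k(d-k)}e^{\sum_j(j-k)_+V_j(z)}\int_{\operatorname{rank}\Pi=k}d\Pi\,F(B_z(\Pi)M).
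$$
The exponential prefactor amounts to dividing $\wedge^jB_z$ by $b_z^{(j-k)_+}$. In particular $\mathcal T_{0,z}\omega=\mathcal T_{d,z}\omega=\omega$. By Lemma A.2, we have to find the growth rate of $\mathcal T_{k_0,i}^N\omega(1)$.

*One spin.* After this division, one Lax matrix multiplies $|\wedge^jM|^2$ by a convex combination of $1,|b_z|^2,\dots,|b_z|^{2d}$, with coefficients independent of $z$. So Lemma 3.3 holds with $y^{k(d-k)}$ in place of $T_h$.

*Commutativity.* Two generic projections of ranks $k,k'$ split $\mathbb C^d$ into $L=\min(k,k',d-k,d-k')$ planes, on which both have rank one, and lines on which both are scalar. The traces $c_a\in[0,1]$ of their product on these planes have the Jacobi density [19]
$$
\mathrm{const}\prod_{a<b}(c_a-c_b)^2\prod_ac_a^{|k-k'|}(1-c_a)^{|d-k-k'|}.\tag{6.2}
$$
Apply (3.4) in each plane. It shows that the two orderings of the product of Lax matrices are conjugate by a unitary independent of $w$. Unitary invariance then implies that all $\mathcal T_{k,z}$ commute.

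*Fusion.* We claim that, for $0<k<d$,
$$
\big(\mathcal T_{k,z+t}\mathcal T_{k,z-t}+\mathcal T_{k,z+it}\mathcal T_{k,z-it}-2\mathcal T_{k,z}^2\big)\omega=-t^2\big(k(d-k)e^{-V_k(z)}+O(t)\big)\mathcal T_{k+1,z}\mathcal T_{k-1,z}\,\omega.\tag{6.3}
$$
Take $k'=k$ and substitute $r_a^2=4\eta_2^2+4y_1y_2c_a$. The measure (6.2), multiplied by $(y_1y_2)^{k(d-k)}$, becomes
$$
\mathrm{const}\prod_{a<b}(r_a^2-r_b^2)^2\prod_a(4y^2-r_a^2)^{|d-2k|}\,r_a\,dr_a\quad\text{on }[2|\eta_2|,2y]^L.
$$
Again only the lower limit depends on $\eta$. Label the planes so that $r_1$ is smallest.

The product $Q$ of the two Lax matrices is a direct sum of the blocks $Q_\eta(r_a)$ and of scalars $1$ or $\mathsf b$. Put $Q^{(j)}=\mathsf b^{-(j-k)_+}\wedge^jQ$. For $j>k$, Hodge duality identifies $Q^{(j)}$ with $\wedge^{d-j}(\mathsf bQ^{-1})^{\rm T}$. The $2\times2$ blocks of $\mathsf bQ^{-1}$ are the adjugates of those of $Q$. Thus every $Q^{(j)}$ is polynomial in $\mathsf b$ and the entries of $Q$, and it satisfies (3.9) with $r=r_1$. Its singular values lie in $[|\mathsf b|^d,1]$, and
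$$
\|Q^{(j)}\|\ge\prod_a\|Q_\eta(r_a)\|\ge c\,|\mathsf b|^{1/2}\prod_{a\ge2}r_a .
$$
Here we used $\|Q_\eta(r;w)\|\ge cr$. For $w$ near $z$ this follows from the $\sigma^3$ term of (3.4), and elsewhere from the determinant.

The overlap of singular vectors is now a $j\times j$ minor of a Haar unitary. Its squared modulus is distributed as a product of independent $\mathrm{Beta}(l,d-j)$ variables, $l=1,\dots,j$. So the modulus has a finite moment of order $-3/2$. Consequently (3.7) and (3.8) hold for the tuple $(Q^{(j)})_j$, with constants multiplied by the integrable factor $\prod_{a\ge2}r_a^{-3/2}$.

As in Lemma 3.4, the range $r_1\ge2t$ contributes $O(t^3)\omega$. In the range $r_1<2t$ we may set $r_1=0$ and $\eta=0$, keeping the factor $r_1dr_1$, with the same error. The first plane then carries the scalar $b_z$, and the density of the other planes gains the factor $\prod_{a\ge2}c_a^2$. By (6.2), this is exactly the law of the product for ranks $k+1$ and $k-1$. The exponential prefactors differ by $e^{-V_k(z)}$. The remaining constant does not depend on the potentials, and setting all $V_j=0$ shows that it is $k(d-k)$. This proves (6.3).

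*Comparison.* Let $T_k=y^{k(d-k)}e^{u_k}$. Then (6.1) reads
$$
T_k^2\Delta\log T_k=-k(d-k)e^{-V_k}T_{k+1}T_{k-1}.
$$
The functions $v_k(z)=\log(\overline R(\mathcal T_{k,z})/T_k(z))$ lie in $C_0$, and $v_0=v_d=0$. Suppose their overall maximum is positive. Take the smallest $k$ that attains it, at a point $z$. The touching argument of Section 3, applied to (6.3), gives $2v_k(z)\le v_{k+1}(z)+v_{k-1}(z)$. This is impossible, since $v_{k-1}(z)<v_k(z)$ and $v_{k+1}(z)\le v_k(z)$. The lower growth rates are treated in the same way. Hence both rates equal $T_k$. ∎

## 7 Conclusions

The structure found for the Toda chain in [1] persists for these models with complex spectrum. A mean-field Coulomb equation determines the occupation function, and its linearization gives the DOS. The matrix model is replaced by a computation for two spins, together with positivity of the transfer operators.

Apart from the logarithmic singularity that represents the energy, our potentials are bounded. The higher local charges correspond to potentials with poles at $w=\pm i$, and ensembles containing them are not covered. We have not treated the GGE currents, anisotropic chains, or continuum limits.

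## A Appendix: Dirichlet problem, trace versus norm

**Lemma A.1.** *Let $p>1$, $s\in L^p(\mathbb D)$, and $0\le\lambda\in L^p_{\rm loc}(\mathbb D)$. Then*
$$
\Delta g=s+\lambda(1-e^{-2g})
$$
*has a solution $g\in C_0$ with $|g|\le\bar g$, where $\bar g=(2\pi)^{-1}\int G(\cdot,w)|s(w)|\,d^2w\in C_0$.*

*Proof.* First let $\lambda$ have compact support. In the exponent, replace $g$ by its truncation to $[-\bar g,\bar g]$. The Green operator is compact from $L^p$ to $C_0$, so Schauder's theorem gives a solution.

On $\{g>\bar g\}$ the function $g-\bar g$ is subharmonic with zero boundary values. This set is therefore empty, and likewise $\{g<-\bar g\}$. For general $\lambda$, cut it off and take a locally uniform subsequential limit. The bound $\bar g$ preserves the boundary condition. ∎

*Equation (3.1).* Set $T=T_he^u$ and $n_h=T_h^{-2}$. The problem becomes
$$
\Delta u=n_h\big(1-|\zeta|^{2\beta}e^{-2V-2u}\big),\qquad u+V\in C_0 .
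$$
Let $u,u'$ be solutions for $V,V'$. On the set $\{u-u'>\|V-V'\|_\infty\}$ the difference $u-u'$ is subharmonic, so this set is empty. This proves uniqueness and (3.3).

For smooth $V$, choose a smooth function $\phi$ equal to $\beta\log|\zeta|$ for $|\zeta|\ge\frac12$. The equation for $g=u+V-\phi$ is that of Lemma A.1, with
$$
\lambda=n_h|\zeta|^{2\beta}e^{-2\phi},\qquad s=\Delta(V-\phi)+n_h-\lambda.
$$
The hypotheses hold because $\beta>-1$. Existence for continuous $V$ follows from (3.3).

*Equation (6.1).* For $V_k\in C_c^\infty$, subtract from $(u_k)$ the solution of
$$
\phi_{k+1}+\phi_{k-1}-2\phi_k=V_k,\qquad\phi_0=\phi_d=0.
$$
This removes $V_k$ from the exponent and adds a source $s_k=-\Delta\phi_k$. The proof of Lemma A.1 then applies, with $\bar g$ formed from $\max_k|s_k|$ and all components truncated.

For uniqueness, let $c>\max_k\|V_k-V_k'\|_\infty$ and consider $u_k-u_k'-\frac c2k(d-k)$. Near a positive maximum over $k$ and $z$, the maximizing component would have strictly positive Laplacian. Hence $|u_k-u_k'|\le\frac c2k(d-k)$. This gives uniqueness, Lipschitz dependence, and existence for $V_k\in C_0$.

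The last lemma controls cancellations in the trace. For non-normal matrices they cannot be excluded deterministically.

**Lemma A.2.** *Consider one of the following two cases.*

*(a) $M_N$ is the product of Section 6, $0<j<d$, and $p_N=\operatorname{tr}\wedge^jM_N$. For $d=2$ this is the spin chain with uniform measure.*

*(b) $M_N=\mathcal M_N$, the $\alpha$'s are i.i.d. with a density, $d=2$, $j=1$, and $p_N=\operatorname{tr}\mathcal M_N-2\zeta^{N/2}$.*

*Then for every $\varepsilon>0$,*
$$
\lim_{N\to\infty}\frac1N\log\mathbb P\Big(\int_{\mathbb D}\big|\log|p_N|-\log|\wedge^jM_N|\big|\,d^2\zeta>\varepsilon N\Big)=-\infty .
$$

*Proof.* Each factor of $\wedge^jM_N$ has singular values in $[|\zeta|^d,1]$, and $|p_N|\le C|\wedge^jM_N|$. Put
$$
D_N=\frac1N\log\frac{C|\wedge^jM_N|}{|p_N|}\ge0,\qquad E_N=\{\zeta\in\mathbb D:D_N>\varepsilon\},
$$
with $\varepsilon<1$.

*Step 1: reduction to the area of $E_N$.* If $E_N$ has area at most $\varepsilon$, it misses a point with $|\zeta|\ge\frac12$. Hence $e^{-CN}\le\sup_{\mathbb D}|p_N|\le C$. Write
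$$
p_N=c\prod_k\frac{\zeta-\zeta_k}{\max(1,|\zeta_k|)}.
$$
There are at most $dN$ factors, so $|\log|c||\le CN$ and $N^{-1}\log|p_N|$ is bounded in $L^2(\mathbb D)$. It follows that $\int D_N\le\pi\varepsilon+C\sqrt\varepsilon$. So it suffices to show that $E_N$ has area greater than $\varepsilon$ with superexponentially small probability.

*Step 2: absolute continuity.* Fix distinct points $\zeta_1,\dots,\zeta_l\in\mathbb D\setminus\{0\}$. Evaluate a block of $m$ consecutive factors at these points and normalize the deterministic determinants. We claim that, for some $m$, the resulting element of $SL(d,\mathbb C)^l$ has an absolutely continuous law. The map is real analytic on a connected manifold, so it suffices to find one point where it is a submersion.

In case (a), take a run of $2l$ equal projections $\Pi$. Vary the $s$-th one by $X_s+X_s^*$, where $X_s=\Pi X_s(1-\Pi)$. The product $M$ of the run changes by
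$$
\delta M\,M^{-1}=(1-\zeta)\sum_{s=1}^{2l}\big(\zeta^{-s}X_s+\zeta^{s-1}X_s^*\big).
$$
The $2l$ numbers $\zeta_a^{-1},\bar\zeta_a$ are distinct and nonzero. By Vandermonde's determinant, both off-diagonal blocks can be prescribed independently at every $\zeta_a$.

Concatenate such runs for all coordinate projections of rank $k_0$ in one orthonormal basis. This yields all off-diagonal matrices, a space invariant under conjugation by the runs themselves. Continue with a second basis, none of whose vectors is orthogonal to a vector of the first. At the junction the two off-diagonal spaces span $\mathfrak{sl}(d,\mathbb C)$, since only scalars are diagonal in both bases.

In case (b), a run with all $\alpha$'s zero gives $\sum_s(\zeta^{1-s}X_s-\zeta^{s-1}X_s^*)$. Two such runs, separated by one site with $\alpha=1$, give a submersion in the same way.

*Step 3: simultaneous cancellation.* The law of a block has compact support. Given $\theta>0$, split it into a part with bounded density and a remainder of mass at most $\theta$. Consider the first $J=\lfloor\varepsilon'N\rfloor$ blocks. Here $\varepsilon'>0$ is so small that $mJ\le N$ and $|\zeta_a|^{dmJ}\ge e^{-\varepsilon N/2}$ for all $a$. Except with probability at most $\theta^J$, one of these blocks is drawn from the bounded part.

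Call this block $Y$, write $M_N=AYA'$, and condition on $A$ and $A'$. At each $\zeta_a$ we have
$$
|\wedge^j(A'A)|\ge e^{-\varepsilon N/2}|\wedge^jM_N|.
$$
Thus $\zeta_a\in E_N$ implies
$$
\big|\operatorname{tr}[(\wedge^jY(\zeta_a))K_a]-c_a\big|\le Ce^{-\varepsilon N/2},
$$
where $|K_a|=1$ and $K_a,c_a$ are fixed by the conditioning.

Cover the relevant compact subset of $SL(d,\mathbb C)$ by finitely many charts $Y_0\prod_s\exp(t_sX_s)$, where $(X_s)$ is now a basis of $\mathfrak{sl}(d,\mathbb C)$ consisting of nilpotent matrices. In each chart the trace is a polynomial of degree at most $d^4$. It is nonconstant, because $\wedge^j$ is a nontrivial irreducible representation. By compactness its nonconstant part is bounded below, uniformly in $K_a$.

The polynomial sublevel estimate [20] then bounds the volume of $\{|\operatorname{tr}[\cdots]-c_a|\le\delta\}$ by $C\delta^{1/d^4}$. Therefore
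$$
\mathbb P(\zeta_1,\dots,\zeta_l\in E_N)\le\theta^J+C_\theta J\,e^{-\varepsilon lN/(2d^4)}.
$$
For $\theta$ small, the right side is eventually at most $e^{-\varepsilon lN/(3d^4)}$.

*Step 4: integration over the points.* Choose $N_0$ so that the last bound holds for all $N\ge N_0$, outside a set of $l$-tuples of volume $\varepsilon^l/2$. If $E_N$ has area greater than $\varepsilon$, then $E_N^l$ contains a set of the remaining tuples of volume at least $\varepsilon^l/2$. By Markov's inequality, this has probability at most
$$
2(\pi/\varepsilon)^le^{-\varepsilon lN/(3d^4)}.
$$
Since $l$ is arbitrary, the lemma follows. ∎
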